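# How many Gaussians does a Markov transition model need?

Claude

*Autonomous unpublished manuscript*

Gaussian Markov transition models (GMTMs) represent the symmetrized transition density of a reversible process by Gaussian basis functions with nonnegative weights. They can reach any accuracy, but their approximation theorem does not say how many basis functions are required. Here, we determine the growth of this number for $d$ identical, independent Brownian coordinates in a confining polynomial potential of degree $p$. The lag time is fixed, and the error of the symmetrized propagator is measured in operator norm. For $p\ge4$ and any fixed error in $(0,1)$, the smallest order is superexponential. It is $(\log d)^{[(p-2)/(4p)+o(1)]d}$ for arbitrary covariance matrices and $(\log d)^{[(p-2)/(2p)+o(1)]d}$ for diagonal ones. Thus correlated Gaussians halve the exponent, although the coordinates are independent. Exponential order suffices for projected Markov state models, and also for Gaussian models with signed weights. For $p=2$, we find the exact limiting error of the best GMTM at every exponential growth rate of the order. In this case GMTMs are exponentially smaller than projected Markov state models at sufficiently high accuracy.

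## I. INTRODUCTION

The long-time behavior of a molecule in equilibrium is encoded in the leading eigenvalues and eigenfunctions of its propagator. A kinetic model replaces the propagator by an operator of finite rank, and the number of basis functions, or model order, is the basic measure of its size. Markov state models (MSMs) use indicator functions of bins,[1] while the variational approach allows general basis functions.[2] Both become expensive for molecules with many nearly independent parts.[3]

Wu and Noé[4] introduced GMTMs as an alternative to discretization. The Gaussian basis makes the eigenpairs explicitly computable, and the nonnegative weights guarantee a valid transition density and hence a likelihood. They proved a universal approximation theorem. In examples with one to five coordinates, they found that GMTMs need far fewer basis functions than MSMs, and they proposed to reduce the number of parameters per Gaussian in future work. This raises two questions. Can the advantage persist as the dimension grows? And what is lost by restricting the covariance matrices?

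Existing approximation results address related problems. Ma, Wu, and Yang[5] obtained sharp orders for Gaussian location mixtures at high accuracy, and they identify lower bounds with variable scales as a remaining difficulty. Campbell and Li[6] approximate the square root of a density by nonnegative combinations, as the first eigenfunction of a GMTM does. Their convergence bound contains a constant that depends on the target. For products of bivariate distributions and unrestricted nonnegative factors, the number of terms is governed by Wyner's common information and its variants.[7–9] The version with exact equality for Gaussian pairs is treated in Ref. 10. These laws are exponential in the dimension, use other error criteria, and do not constrain the shape of the factors. Lower bounds on the number of states of reversible chains with two prescribed modes are given in Ref. 11.

In the present paper, we prove matching lower and upper bounds for GMTMs of independent coordinates, with all means, covariances, and weights free. For every confining polynomial potential of degree at least four, we show that no exponential order suffices and find the leading constant in the logarithm of the order. The obstruction comes from the largest of the $d$ coordinates. It forces the Gaussians to be narrow in asymptotically at least half of all directions, and a construction shows that half is enough. For harmonic coordinates this obstruction disappears, and we compute the whole curve of error against exponential order. To our knowledge, these are the first sharp bounds on the order of GMTMs.

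## II. PRODUCT SYSTEMS AND MODEL ORDER

### A. Definitions

Let $V$ be a polynomial of even degree $p\ge2$ with positive leading coefficient. We consider $d$ independent copies of
$$\mathrm dx_t=-V'(x_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t. \tag{1}$$
The potential, the inverse temperature $\beta$, and the lag time $\tau>0$ are fixed, and $d\to\infty$. Constants $C,c>0$ may change from line to line but never depend on $d$.

Write $\varphi=e^{-U}$, where $U=\beta V/2+\text{const}$ and $\int\varphi^2=1$. Let $a$ be the leading coefficient of $U$. The stationary density is $\pi=\Phi^2$, with $\Phi=\varphi^{\otimes d}$. If $\mathcal T_\tau$ is the transfer operator on $L^2(\pi)$, the symmetrized propagator on $L^2(\mathbb R^d)$ is
$$\mathcal S_\tau u=\Phi\,\mathcal T_\tau(u/\Phi).$$
Unmarked norms are $L^2$ norms of functions and operator norms of operators.

A *unit Gaussian* is a positive multiple of a nondegenerate normal density with $L^2$ norm one. After absorbing constants into the weights, a GMTM of order $m$ is an operator $\hat{\mathcal S}$ with kernel
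$$\hat s(x,y)=\sum_{i,j=1}^mW_{ij}\chi_i(x)\chi_j(y),\qquad W_{ij}=W_{ji}\ge0,\qquad\|\hat{\mathcal S}\|=1, \tag{2}$$
where the $\chi_i$ are unit Gaussians.[4] Its *error* is $\|\mathcal S_\tau-\hat{\mathcal S}\|$. This quantity controls eigenvalues and isolated spectral subspaces.

Let $m_{\rm full}(d,\varepsilon)$ be the smallest order with error at most $\varepsilon$. Let $m_{\rm diag}(d,\varepsilon)$ be the same quantity when all covariance matrices must be diagonal.

### B. Results for anharmonic coordinates

**Theorem 1.** *Let $p\ge4$ and $\varepsilon\in(0,1)$. Then*
$$\frac{\log m_{\rm full}(d,\varepsilon)}{d\log\log d}\to\frac{p-2}{4p},\qquad\frac{\log m_{\rm diag}(d,\varepsilon)}{d\log\log d}\to\frac{p-2}{2p}. \tag{3}$$
*If a sequence of GMTMs in either class has $\limsup\log m/(d\log\log d)$ below the corresponding constant, then $\|\hat{\mathcal S}\Phi\|\to0$. Moreover, the total variation distance between $\pi$ and the stationary density of the model tends to one.*

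For comparison, a *projected MSM* is the operator $Q\mathcal T_\tau Q$, where $Q$ is conditional expectation under $\pi$ on a finite partition into bins.[1] Its error is $\|\mathcal T_\tau-Q\mathcal T_\tau Q\|$. After symmetrization it has the form (2), with the Gaussians replaced by the restrictions of $\Phi$ to the bins. A *signed Gaussian model* has the form (2) without the condition $W_{ij}\ge0$.

**Theorem 2.** *Let $p\ge2$ and $\varepsilon\in(0,1)$. For some $C$ and all large $d$, there are a projected MSM and a signed Gaussian model of order at most $C^d$ with error at most $\varepsilon$.*

The superexponential growth is therefore caused by Gaussian shape and nonnegativity together. Both theorems are proved in Secs. III and IV.

### C. Basic tools

We use four standard facts.

1. *Nonnegative sums.* Suppose $g=\sum_{i\le m}c_i\chi_i$ with $c_i\ge0$ and $\|g\|\le1$. All cross terms in $\|g\|^2$ are nonnegative. Hence
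$$\sum_ic_i\le\sqrt m,\qquad\int_Ag\Phi\le\pi(A)^{1/2} \tag{4}$$
for every measurable $A$. The first inequality also underlies the nonnegative rank bound of Fawzi and Parrilo.[12]

2. *Sampling.* We say that $f$ has *mass* at most $M$ if $f=\int\chi\,\mu(\mathrm d\chi)$ for a measure $\mu$ on unit Gaussians with total variation at most $M$. Independent sampling from $|\mu|$ gives an $n$-term sum within $M/\sqrt n$ of $f$ (Maurey's argument[13]). Its coefficients are nonnegative if $\mu$ is. Mass bounds multiply under tensor products.

3. *Regularity of the dynamics.* For $t>0$, the one-coordinate transfer operator is compact and has norm less than one on functions of mean zero. There is also $q>2$, independent of $d$, such that
$$\|\mathcal T_tf\|_{L^q(\pi)}\le\|f\|_{L^2(\pi)}. \tag{5}$$
Indeed, $V$ is a bounded perturbation of a uniformly convex function. The Bakry–Émery and Holley–Stroock criteria give a logarithmic Sobolev inequality, which tensorizes and implies (5) by Gross's theorem.[14]

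4. *Tensor powers.* Suppose that operators $A,B$ on $L^2(\varphi^2)$ and their adjoints fix the constants, and that both have norm at most $\lambda<1$ on functions of mean zero. Split each factor into its constant and mean-zero parts and telescope. This gives
$$\|A^{\otimes d}-B^{\otimes d}\|\le\sup_{k\ge1}k\lambda^{k-1}\|A-B\|\le\frac{\|A-B\|}{1-\lambda}. \tag{6}$$

## III. LOWER BOUND FOR ANHARMONIC COORDINATES

Let $p\ge4$. Put $\theta=1/2$ for arbitrary covariances and $\theta=1$ for diagonal covariances. Fix $\eta\in(0,1/4)$ and set
$$\Lambda=\frac{(\log d)^{1-2/p}}{\log\log d}.$$
A unit Gaussian $\chi(x)\propto\exp[-(x-\mu)^\top A(x-\mu)/2]$ in the class under consideration is *narrow* if at least $(\theta-\eta)d$ eigenvalues of $A$ exceed $\Lambda$. Otherwise it is *wide*.

Narrow Gaussians have small overlap with $\Phi$. Since $\varphi(x)\le Ce^{-x^2/2}$, Gaussian integration gives
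$$\langle\chi,\Phi\rangle\le C^d\frac{(\det A)^{1/4}}{\det(I+A)^{1/2}}\le C^d\Lambda^{-(\theta-\eta)d/4}. \tag{7}$$
For wide Gaussians, the overlap lies on configurations that are atypical under $\pi$.

**Lemma 1.** *There are sets $\Omega\subset\mathbb R^d$ with $\pi(\Omega)\to1$ and a constant $c>0$ such that, for large $d$, every wide Gaussian satisfies*
$$\int_\Omega\chi\Phi\le d^{-c}\langle\chi,\Phi\rangle.$$

*Proof.* Choose $\zeta>0$ so small that
$$(1+\zeta/a)(1+3\zeta)^p<1+\eta. \tag{8}$$
Put $\ell_0=(\log d/(2a))^{1/p}$ and $\ell=(1+3\zeta)\ell_0$, and define
$$\Omega=\Big\{x:\ \max_s|x_s|\le(1+\zeta)\ell_0,\ \ \sum_s(1+x_s^p)\le C_0d\Big\}.$$
The first condition fails with probability at most $d^{1-(1+\zeta)^p+o(1)}$. For large $C_0$, the second holds with probability tending to one.

We will construct many translates of subsets of $\Omega$ that overlap little, and compare their probabilities under the density $Q=\chi\Phi/\langle\chi,\Phi\rangle$.

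*Directions.* Let $P$ be the spectral projection of $A$ onto the eigenvalues at most $\Lambda$, and let
$$J=\{t:P_{tt}\ge(1+\eta)/2\}.$$
Then $|J|\ge\eta d/2$. For arbitrary covariances this follows from $\operatorname{tr}P>(1/2+\eta)d$ and $P_{tt}\le1$. For diagonal covariances it follows from $\operatorname{tr}P>\eta d$ and $P_{tt}\in\{0,1\}$.

For $t\in J$, put $v_t=Pe_t/P_{tt}$, with coordinates $v_{ts}$. We have $v_{tt}=1$ and $|v_t|^2=1/P_{tt}<2$, so every $|v_{ts}|\le1$. Therefore
$$\sum_sv_{ts}^p\le\frac2{1+\eta},\qquad v_t^\top Av_t\le2\Lambda,\qquad\sum_{t\in J}v_{ts}^2\le4P_{ss}\le4. \tag{9}$$

*Overlap.* Let $\Omega_t=\{x\in\Omega:|x_t|\le\zeta\ell_0\}$. If $y\in\Omega_t\pm\ell v_t$, then $|y_t|\ge(1+2\zeta)\ell_0$. Every index $s$ with $|y_s|\ge(1+2\zeta)\ell_0$ satisfies $\ell|v_{ts}|\ge\zeta\ell_0$, so there are at most $K=2(1+3\zeta)^2/\zeta^2$ such indices. Thus each point lies in at most $2K$ of the translates.

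Write $J(x)=\{t\in J:|x_t|\le\zeta\ell_0\}$ and
$$e^{-D_t(x)}=\frac{\sqrt{Q(x+\ell v_t)\,Q(x-\ell v_t)}}{Q(x)}.$$
The arithmetic–geometric mean inequality gives
$$K\ge\frac12\sum_{t\in J}\int_{\Omega_t}[Q(x+\ell v_t)+Q(x-\ell v_t)]\,\mathrm dx\ge\int_\Omega Q(x)\sum_{t\in J(x)}e^{-D_t(x)}\,\mathrm dx. \tag{10}$$

*Cost of a translation.* Taylor's formula and Young's inequality give
$$\tfrac12[U(x+z)+U(x-z)]-U(x)\le(a+\zeta)z^p+C(1+x^p)z^2.$$
The mean $\mu$ cancels in $D_t$. By (9),
$$D_t(x)\le\ell^2\Lambda+\frac{2(a+\zeta)\ell^p}{1+\eta}+C\ell^2\sum_sv_{ts}^2(1+x_s^p).$$
For $x\in\Omega$ and large $d$, the moment condition implies $|J(x)|\ge\eta d/4$. By (9), the average of the last term over $J(x)$ is $O(\ell^2)=o(\log d)$. The first term is also $o(\log d)$. By (8), the middle term equals $(1-2c)\log d$ for some $c>0$.

Jensen's inequality now bounds the sum in (10) below by $d^{2c-o(1)}$, uniformly in $x$ and $\chi$. Hence $Q(\Omega)\le d^{-c}$. □

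**Proposition 1.** *Suppose that*
$$\limsup\frac{\log m}{d\log\log d}<\theta\,\frac{p-2}{2p}.$$
*Then $\langle g,\Phi\rangle\to0$, uniformly over nonnegative sums $g$ of $m$ Gaussians of the given class with $\|g\|\le1$.*

*Proof.* Choose $\eta$ so that the hypothesis still holds with $\theta-2\eta$ in place of $\theta$. By (4) and (7), the narrow terms contribute at most
$$\sqrt m\,C^d\Lambda^{-(\theta-\eta)d/4}\to0.$$
The wide terms contribute at most $d^{-c}$ on $\Omega$, by Lemma 1, and at most $\pi(\Omega^c)^{1/2}$ outside it, by (4). □

## IV. CONSTRUCTION OF OPTIMAL MODELS

We first approximate $\Phi$ and then pass to the propagator. In Secs. IV A–IV C, let $p\ge4$ and
$$\omega=\log\log d,\qquad L=\omega(\log d)^{1/p},\qquad\sigma^2=\frac1{\omega L^{p-2}}.$$
Thus
$$\log(1/\sigma)=\Big(\frac{p-2}{2p}+o(1)\Big)\log\log d. \tag{11}$$
Let $N_\sigma$ be the centered normal density of variance $\sigma^2$. We call a quantity *negligible* if it is $O(d^{-k})$ for every $k$. In particular, $e^{-cL^p}$ is negligible.

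### A. Nonnegative deconvolution

**Lemma 2.** *For large $d$, there is a function $w\ge0$, vanishing outside $[-L,L]$, such that*
$$w(x)=\exp[-U(x)+o(1)(1+x^p)]\quad\text{uniformly on }[-L,L]. \tag{12}$$
*Moreover, $\|w*N_\sigma-\varphi\|$ is negligible and $\langle w*N_\sigma,\varphi\rangle=1$.*

*Proof.* We truncate the classical inversion formula for Gaussian convolution.[15] Define the real function
$$w_0(x)=\int_{-L}^L\varphi(x+\mathrm it)N_\sigma(t)\,\mathrm dt.$$
Young's inequality gives
$$\operatorname{Re}U(x+\mathrm it)\ge ax^p/2-C(1+t^p). \tag{13}$$
For $|t|\le L$, we have $t^p\le t^2/(\omega\sigma^2)$. Hence $|w_0(x)|\le Ce^{-ax^p/2}$, and the part of $w_0$ outside $[-L,L]$ has negligible norm.

By (13), we may shift contours in the Fourier integral. The transform of $w_0*N_\sigma$ is
$$\hat\varphi(\xi)\,\mathbb P(|\sigma Z-\sigma^2\xi|\le L),$$
where $Z$ is standard normal. For $|\xi|\le L/(2\sigma^2)$, the probability is at least $1-2e^{-\omega L^p/8}$. For the remaining frequencies, use $|\hat\varphi(\xi)|\le Ce^{CL^p-L|\xi|}$, which also follows from (13), and $L|\xi|>\omega L^p/2$. Plancherel's theorem shows that $\|w_0*N_\sigma-\varphi\|$ is negligible.

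It remains to estimate $w_0(x)$ for $|x|\le L$. Write
$$w_0(x)=\frac{N_\sigma(0)}{\mathrm i}\int_{x-\mathrm iL}^{x+\mathrm iL}\exp\Big[\frac{(z-x)^2}{2\sigma^2}-U(z)\Big]\mathrm dz.$$
The map $y\mapsto x+\sigma^2U'(y)$ sends $[-2L,2L]$ into itself and has Lipschitz constant $O(1/\omega)$. Its fixed point $y$ satisfies
$$|y-x|\le C\sigma^2(1+|x|)^{p-1}\le C(1+|x|)/\omega.$$
Move the segment to $\operatorname{Re}z=y$. On the horizontal sides, $\operatorname{Re}(z-x)^2\le-L^2/2$ and $|U(z)|\le CL^p$. They therefore contribute $O(e^{-\omega L^p/5})$. The vertical side contributes
$$\exp\Big[\frac{(y-x)^2}{2\sigma^2}-U(y)\Big]\int_{-L}^Le^{-\Delta(t)}N_\sigma(t)\,\mathrm dt,$$
where $\Delta(t)=U(y+\mathrm it)-U(y)-\mathrm itU'(y)$.

Since $|\Delta(t)|\le CL^{p-2}t^2=Ct^2/(\omega\sigma^2)$, the integral is $1+o(1)$. The exponent in front is $-U(x)+O((1+x^p)/\omega)$. This is at least $-CL^p$, so the vertical side dominates, and (12) holds for $w_0$.

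Finally, restrict $w_0$ to $[-L,L]$ and normalize it. The normalizing factor differs negligibly from one. □

By (12), $w\to\varphi$ in $L^1$, in $L^2$, and locally uniformly. The function $(w*N_\sigma)^{\otimes d}$ is within $o(1)$ of $\Phi$ and has mass at most $C^d\sigma^{-d/2}$. Sampling therefore gives any fixed accuracy with
$$C^d\sigma^{-d}\quad\text{diagonal Gaussians and nonnegative coefficients.} \tag{14}$$

### B. Blocks that are wide in almost half of their directions

The proof of Lemma 1 uses wide directions in which one coordinate carries more than half of the sum of $p$th powers. We now choose a large subspace without such directions.

Fix $n\ge1$, put $b=2n+1$, and let
$$E=\Big\{\Big(y_1,y_1,\dots,y_n,y_n,\frac{y_1+\dots+y_n}{n}\Big):y\in\mathbb R^n\Big\}\subset\mathbb R^b.$$
Then
$$\sum_{s\ne t}v_s^p>v_t^p\qquad\text{for all }v\in E\setminus\{0\}\text{ and all }t. \tag{15}$$
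For a paired coordinate, its partner already gives the weak inequality. Equality would force all other $y_j$ and their total sum to vanish, and hence $v=0$. For the last coordinate, (15) follows from $|v_b|\le\max_j|y_j|$.

For $G\in L^2(\mathbb R^b)$, call $\int G\prod_{s\ne t}\varphi(x_s)\,\mathrm dx_s$ its $t$th *projection*.

**Lemma 3.** *Fix $b=2n+1$ and $\delta\in(0,1)$. For large $d$, there are nonnegative Gaussian mixtures $G_0,G_1$ on $\mathbb R^b$, with sum $G$, having the following properties.*

1. *$\langle G,\varphi^{\otimes b}\rangle=1$, and each projection of $G$ differs negligibly from $\varphi$ in $L^2$.*
2. *$\|G-\varphi^{\otimes b}\|\le C_b\delta$ and $\|G_1\|\le C_b\delta$, where $C_b$ depends only on $b$.*
3. *Their masses are at most $C\sigma^{-(n+1)/2}$ and $C\sigma^{-b/2}$, respectively.*

*Proof.* Choose a continuous, compactly supported $f$ with $0\le f\le\varphi^{\otimes b}$ and $\|f-\varphi^{\otimes b}\|<\delta/2$. Let $\Gamma$ be its convolution with the centered normal law of covariance $h^2P_E$, where $P_E$ projects onto $E$. As $h\to0$, we have $\Gamma\to f$ uniformly and in $L^2$.

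Put $\varphi_\sigma=\varphi*N_\sigma$ and
$$M_tF=\int F\prod_{s\ne t}\varphi_\sigma(x_s)\,\mathrm dx_s.$$
The $t$th projection of $F*N_\sigma^{\otimes b}$ is $(M_tF)*N_\sigma$. Let $\Gamma^\circ$ be the restriction of $\Gamma$ to $[-L,L]^b$. We claim that, for a sufficiently small fixed $h$ and all large $d$,
$$M_t\Gamma^\circ\le(1+\delta)w. \tag{16}$$

The support of $\Gamma$ lies in $\operatorname{supp}f+E$. By (15), homogeneity, and compactness, there is $\kappa>0$ such that on this set
$$\sum_{s\ne t}x_s^p-x_t^p\ge\kappa|x|^p-C. \tag{17}$$
Fix $0<\kappa'<\min(a,a\kappa)$. Splitting the convolution at a small multiple of $|x|$ gives
$$\varphi_\sigma(x)\le C\big(e^{-(a-\kappa')x^p}+e^{-cx^2/\sigma^2}\big). \tag{18}$$
On $[-L,L]$, we have $x^2/\sigma^2\ge\omega x^p$, so the first term dominates. There we also have $w(x)\ge ce^{-(a+\kappa')x^p}$. Consequently, on the support of $\Gamma^\circ$,
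$$\frac{\prod_{s\ne t}\varphi_\sigma(x_s)}{w(x_t)}\le Ce^{-(a\kappa-\kappa')|x|^p}.$$
The constants do not depend on $h$, and $\Gamma\le\|f\|_\infty$. Integration proves (16) for $|x_t|\ge M$, with $M$ independent of $h$ and $d$.

For $|x_t|\le M$, use
$$M_t\Gamma^\circ\le\varphi+\|\Gamma-f\|_\infty\|\varphi\|_1^{b-1}.$$
For small $h$, the right side is at most $(1+\delta/2)\varphi$ on this interval. Local uniform convergence of $w$ completes the proof of (16). We also take $h$ small enough that $\|\Gamma-\varphi^{\otimes b}\|<\delta$.

We can now correct the projections by adding nonnegative terms. Put
$$r_t=(1+\delta)w-M_t\Gamma^\circ\ge0,\qquad\Gamma_1(x)=\sum_tr_t(x_t)\prod_{s\ne t}w(x_s).$$
Since $\|M_t\|\le1$ and $w,\varphi_\sigma\to\varphi$ in $L^2$, we have $\|r_t\|\le3\delta$ for large $d$. The number
$$\alpha=\langle r_t,\varphi_\sigma\rangle=1+\delta-\langle\Gamma^\circ,\varphi_\sigma^{\otimes b}\rangle$$
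lies in $[0,3\delta]$ and does not depend on $t$. Using $\langle w,\varphi_\sigma\rangle=1$, we obtain
$$M_t(\Gamma^\circ+\Gamma_1)=[1+\delta+(b-1)\alpha]\,w. \tag{19}$$

On the support of $\Gamma-\Gamma^\circ$, (17) forces $|x_s|\ge cL$ for some $s\ne t$. By (18) and the Cauchy–Schwarz inequality, $\|M_t(\Gamma-\Gamma^\circ)\|$ is negligible.

Define $G_0$ and $G_1$ by dividing $\Gamma*N_\sigma^{\otimes b}$ and $\Gamma_1*N_\sigma^{\otimes b}$ by the common constant that makes $\langle G,\varphi^{\otimes b}\rangle=1$. This constant differs negligibly from the bracket in (19). Properties 1 and 2 follow.

The components of $G_0$ have covariance $h^2P_E+\sigma^2I$. The corresponding normal densities have $L^2$ norm at most $C\sigma^{-(n+1)/2}$. The components of $G_1$ have covariance $\sigma^2I$. The mixing functions $f$ and $\Gamma_1$ have bounded integrals, which proves property 3. □

### C. Averaging over permutations

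A fixed error in each block would destroy the accuracy of a long tensor product. Averaging over permutations of the coordinates prevents this, provided the projections are correct. The proof uses an orthogonal expansion related to that of Han and Niles-Weed[16] for permutation mixtures.

**Lemma 4.** *Let $G$ be as in Lemma 3, with $\delta$ sufficiently small in terms of $b$, and let $N=\lfloor d/b\rfloor$. Let $\Psi$ be the average of $G^{\otimes N}$ over all permutations of its $Nb$ coordinates. Then $\|\Psi-\varphi^{\otimes Nb}\|\le C_b'\delta$ for large $d$, where $C_b'$ depends only on $b$.*

*Proof.* Decompose $G=\sum_{J\subset\{1,\dots,b\}}G_J$ orthogonally. The component $G_J$ is orthogonal to $\varphi$ in each coordinate of $J$ and proportional to $\varphi$ in the others. Then $G_\emptyset=\varphi^{\otimes b}$, and the singleton components are negligible. Hence
$$\vartheta:=\sqrt N\sum_{|J|=1}\|G_J\|+\sum_{|J|\ge2}\|G_J\|\le2^{b/2}C_b\delta+o(1).$$

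Consider a term $G_{J_1}\otimes\dots\otimes G_{J_N}$. Suppose $k\ge1$ of the sets are nonempty and $k_1$ are singletons. The number $l=\sum_i|J_i|$ satisfies $2k-k_1\le l\le bk$.

Group permutations by the image of these $l$ coordinates. Different groups give orthogonal functions, so averaging multiplies the norm of the term by at most
$$\binom{Nb}{l}^{-1/2}\le(k/N)^{l/2}\le(k/N)^kN^{k_1/2}.$$
Summing over all terms gives
$$\|\Psi-\varphi^{\otimes Nb}\|\le\sum_{k=1}^N\binom Nk(k/N)^k\vartheta^k\le\sum_{k\ge1}(e\vartheta)^k.$$
This proves the claim. □

**Proposition 2.** *For $p\ge4$, the function $\Phi$ can be approximated to any fixed $L^2$ accuracy by a nonnegative sum of $m_0$ Gaussians, where*
$$\log m_0\le\Big(\frac{p-2}{4p}+o(1)\Big)d\log\log d.$$

*Proof.* Take $\delta$ so small that Lemma 4 applies and $C_b\delta\le1/(2b)$. Expand $(G_0+G_1)^{\otimes N}$ and delete the terms with more than $N/b$ factors $G_1$. Let $\Psi'$ be the permutation average of what remains. Then $0\le\Psi'\le\Psi$.

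The inner product $\langle\Psi',\varphi^{\otimes Nb}\rangle$ is the probability that a binomial variable with $N$ trials is at most $N/b$. Its success probability is $\langle G_1,\varphi^{\otimes b}\rangle\le1/(2b)$, so this inner product tends to one. Therefore
$$\|\Psi'-\varphi^{\otimes Nb}\|^2\le(1+C_b'\delta)^2-1+o(1).$$
The right side is as small as desired if $\delta$ is small.

By property 3 of Lemma 3, $\Psi'$ has mass at most $C^N\sigma^{-(n+2)N/2}$. Use $w*N_\sigma$ in each of the fewer than $b$ remaining coordinates, and sample. This gives
$$m_0\le C^d\sigma^{-(n+2)d/(2n+1)}.$$
Since $n$ is arbitrary, (11) proves the proposition. □

### D. From the stationary density to the propagator

Once $\Phi$ has been approximated, the kinetics costs only an exponential factor.

**Proposition 3.** *Let $p\ge2$ and $\varepsilon\in(0,1)$. There are $\delta,C>0$ with the following property for large $d$. If a sum $g$ of $m_0$ Gaussians satisfies $\|g-\Phi\|\le\delta$, then there is a signed Gaussian model of order at most $C^dm_0$ with error at most $\varepsilon$. It is a GMTM if the coefficients of $g$ are nonnegative. Its covariances are diagonal if those of $g$ are.*

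*Proof.* We work in $L^2(\pi)$. Put $\gamma=g/\Phi$ and $\mathcal P=\mathcal T_{\tau/2}$. Let $X\sim\pi$ and $Y=X+hZ$, with $Z$ an independent standard normal vector. Define
$$\mathcal Kf(X)=\mathbb E\big[\mathbb E[f(X)\mid Y]\mid X\big].$$
In one dimension, $0\le\mathcal K\le I$, and for bounded continuous $f$,
$$\langle f,(I-\mathcal K)f\rangle\le\mathbb E(f(X)-f(Y))^2\to0\qquad(h\to0).$$
Thus $\mathcal K\to I$ strongly in one dimension. By compactness and (6), we can fix $h$ such that $\|\mathcal K\mathcal P-\mathcal P\|\le\varepsilon/20$ in every dimension.

Let $\pi_Y$ be the density of $Y$, and put
$$k_y(x)=\frac{N_h^{\otimes d}(x-y)}{\pi_Y(y)}.$$
This is the density of $X$ given $Y=y$, relative to $\pi$. Jensen's inequality gives $\|k_y\|_\infty\le e^{C(d+|y|^2)}$. Define
$$\mathcal U=\big\{y:\ |y|^2\le C_1d,\ \ \mathbb E[(\gamma(X)-1)^2\mid Y=y]\le\delta\big\}.$$
For large $C_1$ and $d$, Markov's inequality and the law of large numbers give $\mathbb P(Y\notin\mathcal U)\le2\delta$.

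Writing $u\otimes v$ for the operator $f\mapsto\langle v,f\rangle u$, set
$$\mathcal A=\mathbb E\big[1_{\mathcal U}(Y)\,(\gamma k_Y)\otimes(\mathcal Pk_Y)\big].$$
With $F(Y)=\mathbb E[\mathcal Pf(X)\mid Y]$, we have
$$(\mathcal A-\mathcal K\mathcal P)f=(\gamma-1)\,\mathbb E[1_{\mathcal U}F\mid X]-\mathbb E[1_{\mathcal U^c}F\mid X].$$
The first term has norm at most $\sqrt\delta\|f\|$, by conditional Jensen and the definition of $\mathcal U$. The second has norm at most $(2\delta)^{1/2-1/q}\|f\|$, by (5) and Hölder's inequality. For small $\delta$, it follows that $\|\mathcal A-\mathcal P\|\le\varepsilon/10$.

For $y\in\mathcal U$, we have $\|\gamma k_y\|^2\le4\|k_y\|_\infty$ and $\|\mathcal Pk_y\|^2\le\|k_y\|_\infty$. The random operator defining $\mathcal A$ therefore has Hilbert–Schmidt norm at most $C^d$. By independent sampling, some average $\hat{\mathcal A}$ of at most $C^d$ of its values, with a larger $C$, satisfies $\|\hat{\mathcal A}-\mathcal P\|\le\varepsilon/6$. Hence
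$$\|\hat{\mathcal A}\hat{\mathcal A}^*-\mathcal T_\tau\|\le\varepsilon/2.$$
Rescaling to norm one at most doubles this bound.

After symmetrization, the kernel is a sum of products of the functions $gk_{y_i}$. Its weights are proportional to $\langle\mathcal Pk_{y_i},\mathcal Pk_{y_j}\rangle\ge0$. Each $gk_{y_i}$ is a sum of $m_0$ Gaussians. Multiplication by $k_{y_i}$ preserves both the signs of the coefficients and diagonality of the covariances. □

### E. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The upper bounds follow from Proposition 3, combined with Proposition 2 or with (11) and (14).

Suppose now that the order is below the threshold. The function $\hat{\mathcal S}^2\Phi$ is a nonnegative combination of the $\chi_i$ and has norm at most one. Proposition 1 gives
$$\|\hat{\mathcal S}\Phi\|^2=\langle\hat{\mathcal S}^2\Phi,\Phi\rangle\to0.$$
Since $\mathcal S_\tau\Phi=\Phi$, the error is at least $1-o(1)$. The argument applies along any subsequence, which proves (3).

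The positive unit eigenfunction $\hat\Phi=\hat{\mathcal S}\hat\Phi$ is also such a combination. Thus $\int\min(\hat\Phi^2,\pi)\le\langle\hat\Phi,\Phi\rangle\to0$, which is the assertion about total variation. □

*Proof of Theorem 2.* By compactness, a sufficiently fine finite partition of $\mathbb R$ approximates the one-coordinate transfer operator to any prescribed accuracy. Applying (6) to the product partition gives the MSM.

For the signed model, put $\sigma_j=2^{-j/2}$ and telescope:
$$\varphi=\varphi*N_1+\sum_{j\ge1}(\varphi-\varphi*N_{\sigma_j})*N_{\sigma_j}.$$
Since $\|\varphi-\varphi*N_{\sigma_j}\|_1\le\sigma_j\|\varphi'\|_1$, the $j$th term has mass $O(\sigma_j^{1/2})$. Thus $\varphi$ has finite mass, and $\Phi$ has mass at most $C^d$. Sampling and Proposition 3 finish the proof. □

## V. HARMONIC COORDINATES

For $p=2$, an affine change of variables makes $\pi$ standard normal. Then $\mathcal T_\tau$ is the Mehler operator $\mathcal M_\rho$, which multiplies Hermite polynomials of degree $k$ by $\rho^k$. Here $\rho\in(0,1)$ is the second eigenvalue at lag time $\tau$. Now $\Phi$ is a single Gaussian, so the entire cost comes from the kinetics.

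Define the increasing bijection $R:[0,1)\to[0,\infty)$ by
$$R(r)=\frac r2-\frac12\log(1-r^2).$$

**Theorem 3.** *Let $p=2$, and suppose $d^{-1}\log m\to R(r)$ with $r\in[0,1)$. Then*
$$\inf_{\hat{\mathcal S}}\|\mathcal S_\tau-\hat{\mathcal S}\|\to\sup_{k\ge1}\,(\rho^k-r^k)_+, \tag{20}$$
*where the infimum is over GMTMs of order $m$ with arbitrary covariances. In particular, the limiting error is zero exactly when $R(r)\ge R(\rho)$.*

Both halves of the proof use a Gaussian integral. If $Q$ is the normal density with mean $\mu$ and covariance $0<\Sigma<2I$, then
$$\log\int\frac{Q^2}{\pi}=\mu^\top(2I-\Sigma)^{-1}\mu-\frac12\log\det[\Sigma(2I-\Sigma)]. \tag{21}$$

### A. Proof of the lower bound

Put $z_i=\langle\chi_i,\Phi\rangle$ and $Q_i=\chi_i\Phi/z_i$. This is a normal density, with mean $\mu_i$ and covariance $\Sigma_i<2I$, and $\int Q_i^2/\pi=z_i^{-2}$. With $\alpha_{ij}=W_{ij}z_iz_j$, we have
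$$\Phi(x)\hat s(x,y)\Phi(y)=\sum_{i,j}\alpha_{ij}Q_i(x)Q_j(y),\qquad\sum_{i,j}\alpha_{ij}\le1. \tag{22}$$
If $\hat{\mathcal S}\Phi=\sum_ic_i\chi_i$, then $\sum_j\alpha_{ij}=c_iz_i$.

Let
$$\Omega=\big\{x:\ \big||x|^2-d\big|\le d^{3/4},\ \ \max_s|x_s|\le\log d\big\},$$
so that $\pi(\Omega)\to1$. Call $i$ *regular* if $z_i^{-2}\le md$ and $Q_i(\Omega)\ge1/2$. By (4), the other indices have total weight
$$\sum_{i\text{ not regular}}c_iz_i\le d^{-1/2}+2\pi(\Omega^c)^{1/2}\to0.$$

For a regular index, (21) and concavity of $\log[s(2-s)]$ give
$$R(r)+o(1)\ge\frac{|\mu_i|^2}{2d}-\frac12\log\Big[1-\Big(1-\frac{\operatorname{tr}\Sigma_i}{d}\Big)^2\Big]. \tag{23}$$
In particular, $|\mu_i|^2=O(d)$, so $|X|^2$ has variance $O(d)$ under $Q_i$. Since $Q_i(\Omega)\ge1/2$, Chebyshev's inequality gives
$$|\mu_i|^2+\operatorname{tr}\Sigma_i=d+o(d).$$
Substitution in (23) yields $|\mu_i|^2\le(r+o(1))d$, uniformly over regular indices.

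Let $X\sim Q_i$ and $Y\sim Q_j$ be independent, with $i,j$ regular. The variable $X\cdot Y/d$ has variance $O(1/d)$, and its mean has absolute value at most $r+o(1)$.

Fix $k\ge1$. For a set $J$ of $k$ coordinates, put $f_J=1_\Omega\prod_{s\in J}x_s$. Uniformly on $\Omega\times\Omega$, the average of $f_J(x)f_J(y)$ over $J$ is
$$(x\cdot y/d)^k+O\big((\log d)^{2k}/d\big),$$
and this expression is bounded. By (22), the average of $\langle f_J\Phi,\hat{\mathcal S}(f_J\Phi)\rangle$ is therefore at most $r^k+o(1)$.

On the other hand, $\|f_J\Phi\|\le1$, and $f_J\Phi$ is within $o(1)$ of a unit eigenfunction of $\mathcal S_\tau$ with eigenvalue $\rho^k$. The error is thus at least $\rho^k-r^k-o(1)$. □

### B. Proof of the upper bound

Fix $s\in(0,1)$. We first approximate $\mathcal M_s$ with error $o(1)$ and order $e^{R(s)d+o(d)}$.

Let $Z\sim\pi$, and let $k_Z$ be the density of $\mathcal N(\sqrt sZ,(1-s)I)$ relative to $\pi$. Two conditionally independent samples from this law have correlation $s$. Hence
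$$\mathcal M_s=\mathbb E[k_Z\otimes k_Z].$$
This is the usual decomposition for Gaussian common information.[9]

We refine it by slicing each Gaussian along $e=Z/|Z|$. Let $\xi,\xi'$ be independent centered normal variables of variance $(1-s)(1-1/d)$, independent of $Z$. Let $k_{Z,\xi}$ be the density, relative to $\pi$, of
$$\mathcal N\Big(\sqrt sZ+\xi e,\ (1-s)\big[I-(1-1/d)ee^\top\big]\Big).$$
Its average over $\xi$ is $k_Z$. Consequently,
$$\mathcal M_s=\mathbb E[k_{Z,\xi}\otimes k_{Z,\xi'}],\qquad\mathbb E\langle k_{Z,\xi},f\rangle^2\le\|f\|^2, \tag{24}$$
where the inequality is conditional Jensen.

Put $u=k_{Z,\xi}$ if $|Z|\le\sqrt d+d^{1/4}$ and $|\xi|\le d^{1/4}$, and put $u=0$ otherwise. Define $u'$ in the same way from $\xi'$. The discarded event has probability $\delta_d\to0$. By (21),
$$\|u\|^2,\ \|u'\|^2\le B=e^{R(s)d+o(d)}.$$

The kernel of $\mathcal M_s-\mathbb E[u\otimes u']$ is nonnegative, so its norm can be tested on nonnegative functions. Bound the two discarded events separately, and use $\langle k_Z,f\rangle=\mathcal M_{\sqrt s}f(Z)$. Hölder's inequality, (24), and (5) give
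$$\|\mathcal M_s-\mathbb E[u\otimes u']\|\le2\delta_d^{1/2-1/q}\to0.$$

We now use Theorem 3.1 of Rudelson and Vershynin.[17] If a random vector satisfies $\|y\|^2\le B$ and $\|\mathbb E\,y\otimes y\|\le1$, its independent copies satisfy
$$\mathbb E\Big\|\frac1n\sum_{l=1}^ny_l\otimes y_l-\mathbb E\,y\otimes y\Big\|\le C\sqrt{\frac{B\log n}{n}}$$
whenever the right side is less than one. The constant is absolute, so the statement extends to separable Hilbert spaces by finite-dimensional projection.

Apply this to $y=(u,u')/\sqrt2$ with $n=\lceil d^2B\rceil$. The hypotheses follow from (24). The off-diagonal block shows that some average $n^{-1}\sum_lu_l\otimes u_l'$ is within $o(1)$ of $\mathcal M_s$. Take its symmetric part and normalize it. Every nonzero $\Phi u_l$ or $\Phi u_l'$ is a Gaussian, so this is a GMTM of order at most $2n$.

For $r>0$, take $s<\min(r,\rho)$. The order is then at most $m$ for large $d$, and
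$$\|\mathcal M_\rho-\mathcal M_s\|=\sup_k(\rho^k-s^k).$$
Letting $s\uparrow\min(r,\rho)$ proves (20). For $r=0$, the model $\Phi\otimes\Phi$ has error $\rho$. □

## VI. APPLICATIONS

### A. Independent double wells

The first example of Ref. 4 has the potential $V(x)=(x^2-1)^2+0.25x$. For $d$ independent copies, Theorems 1 and 2 give the following smallest orders at any fixed temperature, lag time, and error in $(0,1)$.

| Model | Smallest order |
|---|---|
| GMTM, diagonal covariances | $(\log d)^{(1/4+o(1))d}$ |
| GMTM, arbitrary covariances | $(\log d)^{(1/8+o(1))d}$ |
| Signed Gaussian model | at most $C^d$ |
| Projected MSM | at most $C^d$ |

The lower bounds hold for every choice of parameters. They therefore apply to maximum likelihood estimates and to posterior samples, whatever the amount of data.

Propositions 1 and 2, together with (14), show that the first two rows also give the number of terms needed to approximate $\sqrt\pi$ in $L^2$ by a nonnegative Gaussian sum. This is the approximation class of Ref. 6 with Gaussian components.

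*Remark 1.* Theorem 1 concerns the full propagator and the full stationary density. It does not exclude accurate timescales or low-dimensional marginals at smaller order. The projected MSM retains the true equilibrium density inside each bin. Finally, the results are asymptotic in $d$ and do not contradict the numerical findings of Ref. 4.

### B. Independent harmonic modes

For harmonic coordinates, the comparison with MSMs is reversed. Shannon's rate-distortion bound[18] implies that every partition into $m$ bins satisfies
$$\frac1d\sum_s\|(I-Q)x_s\|^2\ge m^{-2/d}.$$
Since $(I-Q)(\mathcal T_\tau-Q\mathcal T_\tau Q)x_s=\rho(I-Q)x_s$, a projected MSM with error $\varepsilon$ needs at least $(\rho/\varepsilon)^d$ bins.

By Theorem 3, GMTMs of order $\lceil e^{R(\rho)d}\rceil$ have vanishing error. They are therefore exponentially smaller whenever $\varepsilon<\rho e^{-R(\rho)}$. Their order is still exponential for every fixed $\varepsilon<\rho$. In contrast, the variational model built from the Hermite polynomials of degree at most $k$ has error $\rho^{k+1}$ with only $\binom{d+k}{k}$ basis functions.

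## VII. CONCLUSIONS

For identical independent coordinates in a confining polynomial potential, we have determined to leading logarithmic order how small a GMTM of given operator-norm accuracy can be. Harmonic coordinates are described by the exact error curve (20). For every higher degree, the order is superexponential, and restricting the covariances to be diagonal doubles its logarithm. Exponential order is restored by allowing signed weights or by using basis functions that contain the equilibrium density.

Two problems remain open.

1. *Interacting coordinates.* The translation argument of Lemma 1 is local, but the construction uses independence and permutation symmetry. It would be useful to know whether the constants in (3) persist for coupled anharmonic chains.

2. *The next term.* Temperature, lag time, and accuracy do not appear in (3). Their influence lies in the lower-order terms of $\log m$, which are needed to estimate the dimension at which the comparison with MSMs changes.
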